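# Sharp Conditions for Selection Consistency of GIC in Sparse Logistic Regression with Arbitrary Irrelevant Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a nonasymptotic bound on the probability that the Generalized Information Criterion (GIC) selects a wrong logistic regression model. Apart from a separation condition, the assumptions concern only the true model, and the size of competing models is unrestricted. With $n$ observations, $P_n$ predictors and true log-odds bounded by $B$, the critical penalty is $2\log P_n+\min(B,\log n)$. The critical separation is a Rényi divergence whose order is determined by the penalty. Examples show that both conditions have optimal leading constants in the worst case over designs.

## 1 Introduction

Let $X$ be a nonrandom $n\times(P_n+1)$ matrix with rows $x_i'$, whose initial column consists of ones. The binary responses $Y=(y_1,\dots,y_n)'$ are independent, with log-odds $\eta^0=X\beta_0$. A model is a set $s\subseteq\{1,\dots,P_n\}$ and is always fitted with an intercept. The true model is $s_0=\{j\ge1:\beta_{0,j}\ne0\}$. Put
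$$d=|s_0|+1,\qquad B=\max_i|\eta_i^0|,\qquad b=\min(B,\log n).$$
Writing $\hat l(s)$ for the supremum of the log-likelihood in model $s$, we study minimization of
$$GIC(s)=-2\hat l(s)+a_n|s|$$
over $|s|\le k_n$. Any $k_n\ge|s_0|$ is allowed, including $k_n=P_n$.

Szymanowski and Mielniczuk [1] bounded the error probability of this procedure. They need a penalty of order at least $e^B\log P_n$, as well as conditions on the eigenvalues and row norms of all competing models. The factor $e^B$ is also present in [2], where GIC is applied after Lasso screening and $d=o(\log P_n)$. For regular designs, penalties of order $\log P_n$ or slightly larger are treated in [3–5]. Related Bayesian selectors are consistent when $d^3\log P_n=o(n)$ [6], or when $d^2\log P_n=o(n)$ and $d^3=o(n\log P_n)$ [7]. These results rely on control of the curvature of the likelihood in the competing models.

For arbitrary designs, Chardon, Pathak and Zhivotovskiy [8] found the worst-case order of the log-likelihood ratio of a single model. Their inequality and a union bound exclude overfitting once $a_n$ exceeds roughly $2\log P_n+2(d+1)\log(en)$.

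Here we determine the critical penalty when the irrelevant predictors are arbitrary. If $\log n=O(\log P_n)$ and the true model has small leverages, it equals
$$a_n^*=2\log P_n+b.\tag{1}$$
Thus the factor $e^B$ of [1] becomes an additive term, and the term $d\log n$ disappears. If $(1-\rho)a_n$ exceeds $a_n^*$, underfitting is excluded when twice the Rényi divergence of order $\rho$, per omitted variable, exceeds $a_n$, up to a term of order $\log d$. For regular designs this covers coefficients of order $\sqrt{\log P_n/n}$ and $d^2=o(n\log P_n)$.

The proofs use several known ideas. Bounding Shtarkov sums through hyperplane arrangements, and using polynomial designs for lower bounds, follow [8]. The sampling arguments in Lemmas 2 and 3 are adapted from [9] and [10], respectively. Separation per omitted variable is taken from [11]. The main new step is Lemma 4, a likelihood ratio inequality in which only the added predictors count towards the dimension.

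Section 2 fixes notation and Section 3 contains the error bounds. Section 4 compares their assumptions with earlier ones, and Section 5 proves optimality.

## 2 Preliminaries

We assume $n\ge3$ and $P_n\ge2$. The letter $C$ denotes absolute constants which may change from line to line. Let
$$\mathcal A_0=\{s:|s|\le k_n,\ s\supsetneq s_0\},\qquad \mathcal A_1=\{s:|s|\le k_n,\ s\not\supseteq s_0\}.$$
Let $V_s\subseteq\mathbb R^n$ be spanned by the column of ones and the columns in $s$, and put $V_0=V_{s_0}$. With $\psi(t)=\log(1+e^t)$, $p=\psi'$ and $\sigma^2=\psi''$, the log-likelihood is $l(\eta)=\sum_i[y_i\eta_i-\psi(\eta_i)]$. The supremum $\hat l(s)=\sup_{V_s}l$ need not be attained.

Put $z=Y-EY$ and $\nu_i=\sigma^2(\eta^0_i)\ge e^{-B}/4$. For $I\subseteq\{1,\dots,n\}$ define
$$\nu(I)=\sum_{I}\nu_i,\qquad \langle u,v\rangle_I=\sum_Iu_iv_i,\qquad (u,v)_I=\sum_I\nu_iu_iv_i,\qquad \|v\|_I^2=(v,v)_I,$$
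$$Z_I=\sum_I|z_i|,\qquad f_I(v)=\sum_I[y_iv_i-\psi(\eta^0_i+v_i)+\psi(\eta_i^0)].$$
The subscript is omitted when $I=\{1,\dots,n\}$. Euclidean and maximum norms are written $|\cdot|_2$ and $|\cdot|_\infty$. For nonrandom $v$ we have $Ee^{f_I(v)}=1$.

The logarithmic derivatives of $\sigma^2$, $p$ and $1-p$ are bounded by one, so for $y\in\{0,1\}$
$$\sigma^2(t+u)\le e^{|u|}\sigma^2(t),\qquad |y-p(t+u)|\le e^{|u|}|y-p(t)|.\tag{2}$$
Integrating the first inequality twice gives
$$Ee^{\langle z,v\rangle_I}\le e^{\|v\|_I^2}\quad\text{if }\max_I|v_i|\le1.\tag{3}$$

The true model enters our assumptions through
$$h_i=\sup\{w_i^2:w\in V_0,\ \|w\|\le1\},\qquad h=\max_ih_i,\qquad Q=\sum_i\nu_ih_i^2.$$
If its Fisher information $H$ is invertible, then $h_i=x_i(s_0)'H^{-1}x_i(s_0)$, where $x_i(s_0)$ consists of the intercept and the true predictors. Since $\sum\nu_ih_i=\dim V_0$, we have $Q\le hd$.

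Let $\mathcal P_\eta$ be the law of $Y$ under log-odds $\eta$, and $\mathcal P=\mathcal P_{\eta^0}$. The Rényi divergence of order $\rho\in(0,1)$ is
$$D_\rho(\eta\|\eta')=(\rho-1)^{-1}\log\sum_y\mathcal P_\eta(y)^\rho\,\mathcal P_{\eta'}(y)^{1-\rho}.$$
Direct calculation and Taylor's formula give
$$\begin{aligned}D_\rho(\eta\|\eta+v)&=\sum_i\Big[\psi(\eta_i+v_i)-\psi(\eta_i)-\frac{\psi(\eta_i+(1-\rho)v_i)-\psi(\eta_i)}{1-\rho}\Big]\\&=\sum_iv_i^2\int_0^1\sigma^2(\eta_i+\theta v_i)K_\rho(\theta)\,d\theta,\end{aligned}\tag{4}$$
where $K_\rho(\theta)=\min\{1-\theta,\rho\theta/(1-\rho)\}$ has integral $\rho/2$. Put $D_\rho(s)=\inf_{\eta\in V_s}D_\rho(\eta^0\|\eta)$ and, with $\min\emptyset=\infty$,
$$\Delta_\rho=\min\Big\{\frac{2D_\rho(s)}{|s_0\setminus s|}:\ s\in\mathcal A_1,\ \rho|s\setminus s_0|<|s_0\setminus s|\Big\}.\tag{5}$$
Only models with fewer than $d/\rho$ irrelevant predictors appear in (5), whatever $k_n$ is.

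We use the following known facts.

**(F1)** *Dual Sudakov inequality* [12, Section 3.3]. Let $G$ be a positive semidefinite quadratic form on a finite-dimensional space. Let at most $n$ linear functionals $\phi_i$ satisfy $\phi_i^2\le\tau G$. Then $\{G\le R\}$ can be divided into at most $\exp(CR\tau\theta^{-2}\log n)$ parts, on each of which every $\phi_i$ oscillates by at most $\theta$.

**(F2)** *Matrix Chernoff inequality* [13]. If $M_i$ are independent positive semidefinite $k\times k$ matrices of norm at most $h$ and $\sum EM_i=\delta I_k$, then $\lambda_{min}(\sum M_i)\ge\delta/2$ with probability at least $1-ke^{-\delta/(8h)}$.

**(F3)** *Upper bound theorem* [14]. A polyhedron in $\mathbb R^m$ defined by $R$ inequalities has at most $2\sum_{j\le m/2}\binom{R+1}j\le4\sum_{j\le m/2}\binom Rj$ vertices. The extra inequality accounts for unbounded polyhedra.

**(F4)** *Volumetric bound.* The unit ball of an $m$-dimensional normed space has a $\theta$-net with at most $(1+2/\theta)^m$ points. The maximum of a linear functional over the ball is at most twice its maximum over a $1/2$-net.

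## 3 Main results

Define the random vector $\xi\in V_0$ by
$$(\xi,w)=\langle z,w\rangle\quad\text{for all }w\in V_0 .$$
Thus $\tilde\eta=\eta^0+\xi$ results from one Newton step in the true model. All models will be compared with $l(\tilde\eta)\le\hat l(s_0)$.

**Lemma 1** *For $0<\theta\le1$ and $1\le\kappa\le1/h$,*
$$\mathcal P(|\xi|_\infty>\theta)\le2ne^{-\theta^2/(4h)},\qquad \mathcal P\Big(\sum_i\nu_i\xi_i^4>70Q\kappa^2\Big)\le e^{-\kappa}.$$

**Proof**

Let $g\in V_0$ satisfy $(g,w)=w_i$ on $V_0$. Then $\xi_i=\langle z,g\rangle$, $\|g\|^2=h_i$ and $|g|_\infty\le\sqrt{hh_i}$. By (3), $Ee^{\pm\lambda\xi_i}\le e^{\lambda^2h_i}$ for $0\le\lambda\le(hh_i)^{-1/2}$. Taking $\lambda=\theta/(2h)$ proves the first bound.

Now take $\lambda=\sqrt{\kappa/h_i}$. The inequality $|u|^{4\kappa}\le(4\kappa/(e\lambda))^{4\kappa}e^{\lambda|u|}$ gives
$$(E|\xi_i|^{4\kappa})^{1/\kappa}\le2e(4/e)^4\kappa^2h_i^2\le(70/e)\kappa^2h_i^2 .$$
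The second bound follows from the Minkowski and Markov inequalities. □

The next lemma will handle the observations at which no quadratic approximation is available.

**Lemma 2** *Let $J\subseteq\{1,\dots,n\}$, $c\in\mathbb R^n$ and $k\ge\max(1,4\nu(J))$. For a subspace $U$ of dimension at most $m$,*
$$E\Big[\sup_{u\in U}e^{f_J(c+u)}\,1\{Z_J\le k/2\}\Big]\le[60(1+k/m)]^me^{mb/2},$$
*where the right side is read as one for $m=0$.*

**Proof**

Restrict all vectors to $J$. The bound increases with $m$, so we may assume $\dim U=m\ge1$. After exchanging the labels 0 and 1 where necessary, $\eta_i^0\le0$ for all $i$. Then $Z_J\le k/2$ implies that at most $k$ responses equal one. The expectation is therefore at most $\sum_y\sup_u\mathcal P_{\eta^0+c+u}(y)$, summed over $y\in\{0,1\}^J$ with at most $k$ ones.

Let $g_i$ be independent standard logistic variables, so that $(1\{\eta_i>g_i\})_i$ has law $\mathcal P_\eta$. Consider the constraints $\eta_i^0+c_i+u_i\le g_i$ on $u\in U$. The sum above is at most the expected number of open cells of their arrangement which violate at most $k$ constraints. Each such cell has a vertex violating at most $k$ constraints. Almost surely every vertex lies on exactly $m$ hyperplanes, and so is incident to at most $2^m$ cells.

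Retain each constraint independently with probability $\pi=m/(m+k)$. A vertex violating at most $k$ constraints is a vertex of the retained polyhedron with probability at least $\pi^m(1-\pi)^k\ge(\pi/e)^m$. Since $|J|\le\min(n,4e^B\nu(J))$, we have $\pi|J|\le me^b$. By (F3), the expected number of vertices of that polyhedron is at most
$$4\sum_{j\le m/2}\frac{(\pi|J|)^j}{j!}\le4e^me^{mb/2}.$$
Hence there are at most $4(2e^2/\pi)^me^{mb/2}$ cells of the required kind. □

In the next two lemmas $V\supseteq V_0$ is any subspace with $\dim V\le\dim V_0+m$. The numbers $\delta\in(0,1/4]$, $q\ge0$ and $t$ satisfy
$$h\log n\le\delta^{11},\qquad t\ge\delta m\log n,\qquad t\ge(1+m+q)/\delta^2.\tag{6}$$
As $\delta t\ge4$, absolute constant factors can be absorbed into $e^{C\delta t}$.

**Lemma 3** *Assume (6). Let $v=v(Y)\in V$ satisfy $\sum_i\nu_i\min(v_i^2,1)\le12t$ on an event $\mathcal E$. Then there is a nonrandom set $J$ such that $\nu(J)\le C\delta^{-4}t$ and*
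$$\mathcal P(\mathcal E)\le e^{C\delta t}\,\mathcal P\big(\mathcal E\cap\{|v_i|\le2\delta\text{ for all }i\notin J\}\big).$$

**Proof**

For a subspace $W$ and $i\in I$ let $\ell_i(W,I)=\sup_{w\in W}w_i^2/\sum_{j\in I}w_j^2$, with $0/0=0$. These are the diagonal entries of the Euclidean projection onto the restriction $W|_I$. They increase with $W$, decrease with $I$, and sum to $\dim W|_I$. Put
$$\tau=\delta^2/\log n,\qquad J_T=\{i:\ell_i(V,T\cup\{i\})>\tau/2\}.$$

Let $T$ contain each $i$ with probability $\delta\nu_i$, independently of other indices and of $Y$. Fix a value of $v$ on $\mathcal E$, and let $S=\{i:|v_i|>1\}$ and $T^\circ=T\setminus S$. Then $\nu(S)\le12t$, so $T\cap S=\emptyset$ with probability at least $e^{-24\delta t}$. Conditionally on this, $T$ has the law of $T^\circ$.

By (F2), with probability at least $1-ne^{-\delta/(8h)}\ge1-1/n$ we have $\sum_Tw_i^2\ge\delta\|w\|^2/2$ for all $w\in V_0$. In that case $\ell_i(V_0,T)\le2h/\delta\le\tau/4$ for $i\in T$, and
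$$\sum_{i\in T^\circ}[\ell_i(V,T^\circ)-\ell_i(V_0,T)]\le m+\sum_{i\in T\cap S}\ell_i(V_0,T)\le m+\frac\tau4|T\cap S|.$$
The summands on the left are nonnegative, whence $|J_{T^\circ}\cap T^\circ|\le4m/\tau+|T\cap S|$. The events $\{i\in J_{T^\circ}\}$ and $\{i\in T\}$ are independent, so
$$\delta\,E\nu(J_{T^\circ}\setminus S)=E|J_{T^\circ}\cap T^\circ|\le4m/\tau+12\delta t+1\le C\delta^{-3}t .$$
Also $E\sum_{T^\circ}v_i^2\le12\delta t$. By Markov's inequality, with probability at least $e^{-24\delta t}/2$ over $T$,
$$\nu(J_T)\le C\delta^{-4}t\quad\text{and}\quad\sum_Tv_i^2\le48\delta t.\tag{7}$$
By Fubini's theorem we can fix $T$ so that (7) holds on a subevent of $\mathcal E$ of probability at least $e^{-24\delta t}\mathcal P(\mathcal E)/2$.

For $i\notin J_T$ we have $u_i^2\le\tau\sum_Tu_j^2$ for all $u\in V$. By (F1), the subevent splits into at most $e^{C\delta t}$ parts on which each $v_i$, $i\notin J_T$, oscillates by at most $\delta$. Take the most probable part and a value $v'$ of $v$ on it. The set $J=J_T\cup\{i:|v_i'|>\delta\}$ has the required properties, since the second set has weight at most $12t/\delta^2$. □

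Define
$$\Lambda(V)=\sup_{\eta\in V}l(\eta)-l(\tilde\eta),\qquad \mathcal G=\Big\{|\xi|_\infty\le\delta^6,\ \sum_i\nu_i\xi_i^4\le q\Big\}.$$

**Lemma 4** *There are absolute constants $C_0,\delta_0>0$ such that, for $\delta\le\delta_0$, conditions (6) imply*
$$\mathcal P(\mathcal G\cap\{\Lambda(V)>t\})\le\exp\{mb/2-(1-C_0\delta)t\}.$$

**Proof**

It suffices to prove such a bound for $\mathcal E=\mathcal G\cap\{t<\Lambda(V)\le2t\}$, and then to sum over $t,2t,4t,\dots$ Put $F_I(v)=f_I(\xi+v)-f_I(\xi)$, so that $\Lambda(V)=\sup_VF$.

*Step 1: localization.* On $\mathcal E$ choose $v\in V$ with $F(v)>t$ and replace it by a maximizer of $F$ on the segment $[0,v]$. Then $\varphi(\theta)=F(\theta v)$ satisfies $\varphi'(1)\ge0$, and
$$2t\ge\varphi(1)-\varphi'(1)=\sum_i\chi_i,\qquad \chi_i=\int_0^{|v_i|}u\,\sigma^2(\tilde\eta_i+u\,\mathrm{sign}\,v_i)\,du.\tag{8}$$
By (2), $\chi_i\ge\nu_i\min(v_i^2,1)/6$. Take $J$ from Lemma 3 and let $I$ be its complement. At the cost of a factor $e^{C\delta t}$ in probability, we may assume
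$$\max_I|v_i|\le2\delta,\qquad\|v\|_I^2\le12t.\tag{9}$$

*Step 2: discretization.* Diagonalize the form $\|\cdot\|_J^2$ on $V_0$ with respect to $\|\cdot\|^2$. Let $W_1$ be spanned by the eigenvectors with eigenvalues at most $1/2$, and $W_2$ by the others. These spaces are orthogonal for both $(\cdot,\cdot)_I$ and $(\cdot,\cdot)_J$. The trace of the form is $\sum_J\nu_ih_i$, so
$$\dim W_2\le2h\nu(J)\le C\delta^7t/\log n.$$
Let $U=\{u\in V:(u,w)_I=0\text{ for all }w\in W_1\}$. Then $V=U\oplus W_1$ and
$$\dim U\le m':=m+\dim W_2\le C\delta^2t,\qquad m'b\le mb+C\delta t.\tag{10}$$

Write $v=v^U+v^W$ accordingly. By (9), $\|v^U\|_I^2\le12t$ and $\|v^W\|^2\le24t$. By (F4), the range of $v^U$ splits into at most $(C/\delta)^{m'}\le e^{C\delta t}$ parts of $\|\cdot\|_I$-diameter at most $\delta\sqrt t$. By (F1), the range of $v^W$ splits into at most $\exp(Cth\delta^{-10}\log n)\le e^{C\delta t}$ parts of $|\cdot|_\infty$-diameter at most $\delta^5$.

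Choose the most probable pair of parts and a value $c$ of $v$ there. The nonrandom vector $c$ satisfies (9). We obtain an event $\mathcal E'\subseteq\mathcal E$ with $\mathcal P(\mathcal E)\le e^{C\delta t}\mathcal P(\mathcal E')$ on which $v=c+u+w$, where
$$u\in\mathcal U=\{u\in U:\|u\|_I\le\delta\sqrt t,\ \max_I|u_i|\le5\delta\},\qquad w\in\mathcal W=\{w\in V_0:|w|_\infty\le\delta^5\}.$$

Let $w^*$ minimize $\|c+w'\|_I$ over $w'\in\mathcal W$, and put $c^*=c+w^*$. Both vectors are nonrandom. The optimality condition gives, for $w'\in\mathcal W$,
$$(c^*,w')_I\ge(c^*,w^*)_I=(c^*,c^*-c)_I\ge-\|c\|_I^2/4\ge-3t .$$
Since $\pm\xi/\delta\in\mathcal W$ on $\mathcal G$, we get
$$|(c^*,\xi)_I|\le3\delta t.\tag{11}$$

*Step 3: two exceptional events.* Put $k=8\nu(J)+2t\le C\delta^{-4}t$. As $Ee^{|z_i|}\le1+2(e-1)\nu_i\le e^{4\nu_i}$, we have $\mathcal P(Z_J>k/2)\le e^{-t}$.

For fixed $u'\in\mathcal U$, inequality (3) applied to $u'/(5\delta)$ gives $\mathcal P(\langle z,u'\rangle_I>10\delta t)\le e^{-t}$. Applying (F4) to the symmetric convex body $\mathcal U|_I$ yields
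$$\mathcal P\Big(\sup_{u'\in\mathcal U}\langle z,u'\rangle_I>20\delta t\Big)\le5^{m'}e^{-t}\le e^{-(1-C\delta)t}.$$
Remove these two events from $\mathcal E'$ and call the remainder $\mathcal E''$. We now work on $\mathcal E''$.

*Step 4: observations in $I$.* Let $r_i=z_i-\nu_i\xi_i$. Then $\langle r,\cdot\rangle$ vanishes on $V_0$, and (2) gives $|y_i-p(\tilde\eta_i)-r_i|\le\nu_i\xi_i^2$. By Taylor's formula, (2), (9) and the Cauchy–Schwarz inequality,
$$F_I(v)\le\langle r,v\rangle_I+\sqrt q\,\|v\|_I-\tfrac12e^{-3\delta}\|v\|_I^2\le\langle r,v\rangle_I-\tfrac12\|c^*\|_I^2+C\delta t .$$
The second inequality uses $q\le\delta^2t$ and $\|v\|_I\ge\|c^*\|_I-\delta\sqrt t$. Since $v=c^*+u+(w-w^*)$,
$$\langle r,v\rangle_I=\langle z,c^*\rangle_I-(\xi,c^*)_I+\langle z,u\rangle_I-(\xi,u)_I-\langle r,w-w^*\rangle_J .$$

The second and third terms are at most $C\delta t$ by (11) and Step 3. The last is at most $2\delta^5(Z_J+\nu(J))\le C\delta t$. For the fourth, let $\xi'$ be the $W_2$-component of $\xi$. Then $(\xi,u)_I=(\xi',u)_I$ and
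$$\|\xi'\|_I^2\le\|\xi'\|_J^2\le\|\xi\|_J^2\le\delta^{12}\nu(J)\le Ct,$$
so this term is also at most $C\delta t$. Finally, $\max_I|c_i^*|\le3\delta$ gives $f_I(c^*)\ge\langle z,c^*\rangle_I-\frac12e^{3\delta}\|c^*\|_I^2$. Consequently
$$F_I(v)\le f_I(c^*)+C\delta t.\tag{12}$$

*Step 5: observations in $J$.* Splitting the integral of $\sigma^2$ at $u=1$ gives $|p(\tilde\eta_i+v_i)-p(\tilde\eta_i)|\le2\nu_i+\chi_i$. By (2) and (8),
$$\sum_J|y_i-p(\tilde\eta_i+v_i)|\le2Z_J+2\nu(J)+2t\le C\delta^{-4}t .$$
The vectors $\xi+v$ and $c+u$ differ by at most $2\delta^5$ in each coordinate. The mean value theorem and (2) therefore give $f_J(\xi+v)\le f_J(c+u)+C\delta t$. In the same way $|f_J(\xi)|\le2\delta^6Z_J\le C\delta t$. Together with (12), this shows that on $\mathcal E''$
$$(1-C\delta)t\le f_I(c^*)+\sup_{u'\in U}f_J(c+u'),\qquad Z_J\le k/2.$$
The responses in $I$ and $J$ are independent and $Ee^{f_I(c^*)}=1$. Markov's inequality and Lemma 2 yield
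$$\mathcal P(\mathcal E'')\le e^{-(1-C\delta)t}\,[60(1+k/m')]^{m'}e^{m'b/2}.$$
The middle factor increases with $m'$, so by (10) its logarithm is at most $C\delta^2t\log(C\delta^{-6})\le C\delta t$. The second part of (10) completes the proof. □

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\kappa\ge1$, assume*
$$C_\varepsilon h(\log n+\kappa)\le1,\tag{13}$$
*and put*
$$L=(1+\varepsilon)(2\log P_n+b)+\varepsilon\log n+C_\varepsilon(\kappa+Q\kappa^2).$$
*If $a_n\ge L$, then*
$$\mathcal P\Big(\min_{s\in\mathcal A_0}GIC(s)\le GIC(s_0)\Big)\le6e^{-\kappa}.$$

**Proof**

Choose $\delta\le\min(\delta_0,1/4,\varepsilon/2)$, depending only on $\varepsilon$, so that
$$(1-C_0\delta)(1+\varepsilon)\ge1,\qquad e^{-4\delta}(1+\varepsilon)\ge1+2\delta.\tag{14}$$
Put
$$q=70Q\kappa^2,\qquad t_0=(2\kappa+q)/\delta^2,\qquad t_1=(1+\varepsilon)(\log P_n+b/2)+\delta\log n+t_0 .$$
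Take $C_\varepsilon\ge4\delta^{-12}$. Then $2t_1<L$, $2t_0\le\delta L$ and $h\log n\le\delta^{11}$. Lemma 1 gives $\mathcal P(\mathcal G)\ge1-3e^{-\kappa}$.

For $s\supseteq s_0$ with $|s\setminus s_0|=m$, apply Lemma 4 to $V_s$, with $t=mt_1$ if $m\ge1$ and $t=t_0$ if $m=0$. Conditions (6) hold, and the resulting bound is at most $P_n^{-m}e^{-\kappa}$. There are at most $P_n^m/m!$ such models. Hence, with probability at least $1-(3+e)e^{-\kappa}$, the event $\mathcal G$ occurs and
$$2\Lambda(V_0)\le\delta L,\qquad 2\Lambda(V_s)<|s\setminus s_0|L\quad\text{for all }s\supsetneq s_0.\tag{15}$$
It remains to note that $\hat l(s)-\hat l(s_0)\le\Lambda(V_s)$. □

To treat underfitting, we show that removing $j$ true predictors affects only a small part of $\xi$.

**Lemma 5** *Let $\delta\le1$ and $R_j=64j(\log(5d)+\kappa)$. Outside an event of probability at most $2e^{-\kappa}$, the inequality $|\xi|_\infty\le\delta/4$ implies the following. For every $s'\subsetneq s_0$ there is $g\in\xi+V_{s'}$ with $|g|_\infty\le\delta$ and $\|g\|^2\le R_j$, where $j=|s_0\setminus s'|$.*

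**Proof**

Fix $s'$, write $R=R_j$, and let $\mathcal K=\{g\in V_0:|g|_\infty\le\delta,\ \|g\|^2\le R\}$. The image of $\mathcal K$ in $V_0/V_{s'}$ is the unit ball of a norm in dimension at most $j$. Apply (F4) to the dual ball. This gives at most $5^j$ functionals $\phi$ on $V_0$, bounded by one on $\mathcal K$, such that $\max_\phi\phi(\xi)\le1/2$ implies $\xi\in\mathcal K+V_{s'}$.

For one such $\phi$, let $g^*$ maximize $R\phi(g)-\|g\|^2/2$ over $\{g\in V_0:|g|_\infty\le\delta\}$. Every $g$ in this set satisfies
$$R\phi(g)-(g^*,g)\le R\phi(g^*)-\|g^*\|^2 .$$
Taking $g=0$ gives $\|g^*\|^2\le R\phi(g^*)\le\max(R,\sqrt R\|g^*\|)$. Thus $g^*\in\mathcal K$, and the right side of the display is at most $R$. Taking $g=4\xi$ gives $\phi(\xi)\le1/4+\langle z,g^*\rangle/R$.

By (3) applied to $g^*/8$, we have $\mathcal P(\langle z,g^*\rangle>R/4)\le e^{-R/64}$. Finally, $\sum_{j\ge1}(d^j/j!)\,5^je^{-R_j/64}\le2e^{-\kappa}$. □

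**Theorem 2** *In the notation of Theorem 1, assume (13). Suppose that for some $\rho\in(0,1)$*
$$(1-\rho)a_n\ge L,\qquad \Delta_\rho\ge(1+\varepsilon)a_n+C_\varepsilon(\log d+\kappa).\tag{16}$$
*Then*
$$\mathcal P\Big(\min_{s\in\mathcal A_0\cup\mathcal A_1}GIC(s)\le GIC(s_0)\Big)\le8e^{-\kappa}.$$

**Proof**

Keep $\delta$ from the proof of Theorem 1. With probability at least $1-8e^{-\kappa}$, the event $\mathcal G$, the bounds (15) and the conclusion of Lemma 5 all hold. Models in $\mathcal A_0$ are then excluded. For $s\in\mathcal A_1$ put $m=|s\setminus s_0|$ and $j=|s_0\setminus s|\ge1$. It is enough to show
$$2[\hat l(s)-l(\tilde\eta)]<(m-j)a_n.\tag{17}$$
If $\rho m\ge j$, the left side is at most $2\Lambda(V_{s\cup s_0})<mL\le(m-j)a_n$.

Suppose $\rho m<j$. Take $\eta\in V_s$ and put $v=\eta-\tilde\eta$. The first formula in (4) gives the identity
$$l(\eta)-l(\tilde\eta)=\frac{l(\tilde\eta+(1-\rho)v)-l(\tilde\eta)}{1-\rho}-D_\rho(\tilde\eta\|\eta).$$
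As $\tilde\eta+(1-\rho)v\in V_{s\cup s_0}$, (15) and (16) imply
$$2[l(\eta)-l(\tilde\eta)]\le(m+\delta)a_n-2D_\rho(\tilde\eta\|\eta).\tag{18}$$

Take $g$ from Lemma 5 for $s'=s\cap s_0$. Then $\eta^0+v+g=\eta+(g-\xi)\in V_s$. Put $M_i=\int_0^1\sigma^2(\tilde\eta_i+\theta v_i)K_\rho(\theta)d\theta$. By (4) and (2),
$$D_\rho(\tilde\eta\|\eta)=\sum_iv_i^2M_i,\qquad D_\rho(s)\le e^{2\delta}\sum_i(v_i+g_i)^2M_i .$$
If $|v_i|\ge1$, then $(v_i+g_i)^2\le(1+\delta)^2v_i^2$. Otherwise $M_i\le2\nu_i$, and we use $(v_i+g_i)^2\le(1+\delta)v_i^2+2g_i^2/\delta$. Thus
$$D_\rho(s)\le e^{4\delta}[D_\rho(\tilde\eta\|\eta)+4R_j/\delta].$$
By (14), (16) and $C_\varepsilon\ge4\delta^{-12}$,
$$2D_\rho(\tilde\eta\|\eta)\ge je^{-4\delta}\Delta_\rho-8R_j/\delta\ge j(1+2\delta)a_n .$$
The right side of (18) is therefore at most $(m-j-\delta)a_n$ for every $\eta\in V_s$, which proves (17). □

**Corollary 1** *Let $a_n^*$ be given by (1), and suppose that as $n\to\infty$*
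$$\log n=O(\log P_n),\qquad h\log n\to0,\qquad Q=o(\log P_n).\tag{19}$$
*If $\liminf a_n/a_n^*>1$, then with probability tending to one $GIC(s)>GIC(s_0)$ for all $s\in\mathcal A_0$. If $\log d=o(\log P_n)$ and, for a fixed $\rho\in(0,1)$,*
$$\liminf\frac{(1-\rho)a_n}{a_n^*}>1,\qquad\liminf\frac{\Delta_\rho}{a_n}>1,\tag{20}$$
*then GIC is selection consistent. The restriction on $\log d$ may be dropped if the second limit exceeds a sufficiently large constant.*

**Proof**

Apply Theorems 1 and 2 with a small fixed $\varepsilon$ and with $\kappa\to\infty$ slowly enough. For the last assertion use $\log d\le\log(P_n+1)$. □

## 4 Discussion of the assumptions

The derivative of the $i$-th term of (4) with respect to $v_i$ has the sign of $v_i$. Using (2) for $|v_i|\le1$, we obtain
$$2D_\rho(\eta^0\|\eta^0+v)\ge\frac\rho e\sum_i\nu_i\min(v_i^2,1).\tag{21}$$

Let $\beta_{min}=\min_{j\in s_0}|\beta_{0,j}|$. As in [1], let $\tilde\lambda_{min}$ and $\tilde N$ be the smallest Gram eigenvalue and the largest row norm among the designs $X(s\cup s_0)$, $s\in\mathcal A_1$, and let $N=\max_i|x_i(s_0)|_2$. The result of [1] assumes $\tilde N\beta_{min}>1$ and, in its asymptotic form,
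$$k_n\log P_n\ll\frac{\tilde\lambda_{min}}{\tilde N^2}e^{-2N|\beta_0|_2},\qquad e^{N|\beta_0|_2}\log P_n\ll a_n\ll\frac{\tilde\lambda_{min}}{\tilde N^2}e^{-N|\beta_0|_2}.\tag{22}$$

We have $B\le N|\beta_0|_2$ and $h\le4e^B\tilde N^2/\tilde\lambda_{min}$. Hence the first condition in (22) gives $hd\log P_n\to0$, which implies (19) when $\log n=O(\log P_n)$. Moreover, (21) and $\sum\min(v_i^2,1)\ge|v|_2^2/\max(1,|v|_\infty^2)$ give
$$\Delta_\rho\ge\frac{\rho}{4e}e^{-B}\tilde\lambda_{min}\min\{\beta_{min}^2,(d\tilde N^2)^{-1}\}.$$
In this setting GIC is therefore consistent for
$$(1+\varepsilon)(2\log P_n+b)\le a_n\ll\frac{\tilde\lambda_{min}}{d\tilde N^2}e^{-B}.$$
For bounded $d$ this range contains the one in (22). The upper limit in (22) has no factor $1/d$ because the proof of Theorem 2 in [1] bounds the penalty difference $(|s_0|-|s|)a_n$ by $a_n$. That argument needs the same factor to cover all smaller models.

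For regular designs, Corollary 1 gives a wider range of sparsity.

**Corollary 2** *Let $\log n=O(\log P_n)$, $N^2=O(d+\log n)$ and $\liminf(1-\rho)a_n/a_n^*>1$. Suppose that, for a fixed $c>0$,*
$$\sum_i\nu_i\min\{(x_i'\theta)^2,1\}\ge cn\tag{23}$$
*for all unit vectors $\theta$ with at most $d(1+1/\rho)$ nonzero coordinates. Then there is a constant $C'$ such that GIC is selection consistent whenever*
$$d^2=o(n\log P_n),\qquad n\min(\beta_{min}^2,1/d)\ge C'a_n .$$

**Proof**

By (21), (23) and $\min(\lambda^2u^2,1)\ge\min(\lambda^2,1)\min(u^2,1)$, we have
$$\Delta_\rho\ge(\rho c/e)\,n\min(\beta_{min}^2,1/d).$$
Condition (23) also gives $h\le N^2/(cn)$. Since $d\log P_n=O(n)$, we have $d^3=o(n^2)$. Thus $h\log n\to0$ and $Q\le hd=o(\log P_n)$, and Corollary 1 applies. □

**Remark 1** Condition (23) puts no upper bound on the irrelevant predictors. It follows from $\sum\nu_i(x_i'\theta)^2\ge c_1n$ and $\sum\nu_i|x_i'\theta|^3\le c_2n$, because $M^2\min(u^2,1)\ge u^2-|u|^3/M$ for $M\ge1$. In particular, Corollary 2 covers the fixed logistic designs of [7, Proposition 3], under weaker growth conditions on $d$.

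## 5 Optimality of the conditions

The following examples show that neither constant in (20) can be lowered, and that a term of order $Q$ is needed in the penalty. These are worst-case statements about GIC. A particular design may admit weaker conditions.

**Theorem 3** *Let $\log n=O(\log P_n)$, $k_n=P_n$ and $\varepsilon,\rho\in(0,1)$. In each of the following cases there is a sequence of designs for which $s_0$ minimizes GIC with probability tending to zero.*

*(i) $B=B_n\ge0$ is any sequence with $e^B\log^2P_n=o(n)$, and $a_n\le(1-\varepsilon)a_n^*$. The designs satisfy (19) and have $s_0=\emptyset$.*

*(ii) $\log P_n=o(n)$ and $a_n=2\gamma\log P_n$ for a suitable $\gamma>1/(1-\rho)$. The designs satisfy (19), have bounded $d$ and $B$, and $\Delta_\rho\ge(1-\varepsilon)a_n$ for large $n$.*

*(iii) $d\le P_n$ is odd, $\sqrt n\ll d\ll n/\log n$, and $a_n\le cd^2/n$ for a suitable absolute $c>0$. The designs have $B=2$, $h\asymp d/n$ and $Q\asymp d^2/n$.*

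**Proof**

(i) Let the intercept be $-B$ and put $\nu=\sigma^2(B)$. Then $h=Q=1/(n\nu)$, so (19) holds, and $b=B$ for large $n$. Fix $m=2u+1>1/\varepsilon$ with $u$ an integer.

Set aside $R=\lceil\log n\rceil$ clusters, each made of $u$ groups of $\lceil e^B\rceil$ observations. This uses $o(n)$ observations. A group has exactly one success with probability at least $1/(2e)$. Hence, with probability tending to one, some cluster has exactly one success in every group.

Give the observations in the $k$-th group of each cluster distinct labels $\tau_i\in[k,k+1/n]$. Write $\prod_{k\le u}(\tau-k)^2=\sum_{j=0}^{2u}c_j\tau^j$, and note that every $c_j\ne0$. For any choice of one label $\tau^{(k)}$ from each group,
$$\phi(\tau):=B-M\prod_{k\le u}(\tau-\tau^{(k)})^2=-M\sum_j\beta_jc_j\tau^j ,$$
where $\beta_j\to1$ uniformly if $M\ge n$. Take $M\ge n$ so large that, for every such choice, $\phi\le0$ at all other labels. If the $\tau^{(k)}$ mark the successes of a cluster, adding $\phi$ to its log-odds increases the log-likelihood by at least $u(B-\log2)$.

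From the remaining observations form blocks $I_0,\dots,I_{2u}$ of size $n'=\lfloor n/(2m)\rfloor$. On $I_j$ draw $P'=\lfloor P_n/(mR)\rfloor$ independent standard Gaussian vectors $g_{j,k}$, and put $\theta^2=2\log P_n/(n'\nu)$. For each cluster and each $(j,k)$, define a predictor equal to $-Mc_j\tau_i^j$ on that cluster, to $\theta g_{j,k}$ on $I_j$, and to zero elsewhere. Unused columns are zero.

We have $\log P'\sim\log P_n$ and $\sum_{I_j}z_i^2=(1+o_P(1))n'\nu$. Conditioning on $Y$ gives
$$\max_k\theta\langle z,g_{j,k}\rangle_{I_j}=(2+o_P(1))\log P_n.$$
Uniformly in $j,k$, we also have $|g_{j,k}|_2^2=(1+o_P(1))n'$ and $\theta|g_{j,k}|_\infty=o_P(1)$. By (2), it follows that $\max_kf_{I_j}(\beta_j\theta g_{j,k})\ge(1-o_P(1))\log P_n$.

Use a successful cluster and the best $k$ for each $j$. Since $\hat l(s_0)-l(\eta^0)=O_P(1)$, the resulting model of size $m$ satisfies
$$2[\hat l(s)-\hat l(s_0)]\ge(2m-o_P(1))\log P_n+(m-1)B .$$
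This exceeds $ma_n$ with probability tending to one. By Fubini's theorem the Gaussian vectors can be fixed so that the same holds.

(ii) Fix an integer $j>2/\varepsilon$ and let $m$ be the largest integer below $j/\rho$. Set aside $m$ blocks of $n_1=\lfloor\log_2((P_n-j)/m)\rfloor$ observations. Divide the others almost equally into groups $(i,k,\pm)$ with $i\le j$ and $k\le m$.

The $i$-th true predictor equals $\pm1$ on the groups $(i,\cdot,\pm)$ and zero elsewhere. Its coefficient is one, and the intercept is zero. Then $B=1$ and $h=O(1/n)$. For each $k\le m$ and $\pi\in\{-1,1\}^{n_1}$, include a predictor of type $k$ equal to $\pm1$ on the groups $(\cdot,k,\pm)$, to $n\pi$ on block $k$, and to zero elsewhere. Unused columns are zero.

A model $s$ entering (5) omits some true predictor $i$ and has at most $m$ irrelevant ones. Let $\eta\in V_s$. If $\eta$ differs from $\eta^0$ by more than $1/4$ on some group $(i,k,\pm)$, then by (21) the divergence is at least a constant times $n$.

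Otherwise, $s$ contains exactly one predictor of each type, their coefficients are at least $3/4$, and the intercept is at most $1/4$ in modulus. Then $|\eta|\ge n/2$ at every observation in the blocks. By (4), each of these contributes $\rho\log2/(1-\rho)-o(1)$ to the divergence. Therefore
$$\Delta_\rho\ge(1-o(1))\frac{m\rho}j\cdot\frac{2\log P_n}{1-\rho},\qquad\text{where }\frac{m\rho}j>1-\frac\varepsilon2 .$$

On the other hand, take the $m$ predictors whose sign patterns match the responses in the blocks. Their sum equals $\eta^0$ outside the blocks, so for this model
$$GIC(s)-GIC(s_0)\le2[(m-j)\gamma-m+o_P(1)]\log P_n .$$
As $\rho m<j$, the number $(m-j)\gamma-m$ is negative at $\gamma=1/(1-\rho)$. A slightly larger $\gamma$ has both required properties.

(iii) We use the incidental parameter effect of [15]. Form $K=(d-1)/2$ strata. Each has $n_2=\lfloor n/(6K)\rfloor$ observations at each level $g\in\{-1,0,2\}$, with log-odds $g$. All other observations have log-odds one. The true predictors are the stratum indicators and their products with $g$. Every stratum is thus fitted separately, which gives the stated orders of $h$ and $Q$. Let an irrelevant predictor be the indicator of level 2.

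Put $(\alpha_g)=(2,-3,1)$ and $A=\sum_g\alpha_g^2/\sigma^2(g)$. In a stratum with frequencies $\bar y_g$, the fitted probabilities are $\bar y_g-\alpha_g\Phi$, where
$$\sum_g\alpha_g\,\mathrm{logit}(\bar y_g-\alpha_g\Phi)=0 .$$
This defines $\Phi$ smoothly in a fixed neighbourhood of $(p(g))_g$. Set $\Phi=0$ outside it. By Hoeffding's inequality, all strata fall in this neighbourhood with probability tending to one. With $e_g=\bar y_g-p(g)$, Taylor expansion gives
$$A\Phi=\sum_g\frac{\alpha_ge_g}{\sigma^2(g)}+\frac12\sum_g\alpha_g\frac{2p(g)-1}{\sigma^4(g)}(e_g-\alpha_g\Phi)^2+O(|e|_2^3).$$
Hence $\mathrm{Var}(n_2\Phi)=O(n_2)$ and
$$2A\,E(n_2\Phi)\to\sum_g\alpha_g\frac{2p(g)-1}{\sigma^4(g)}\Big(\sigma^2(g)-\frac{\alpha_g^2}A\Big)\approx2.96 .$$

The score $S$ of the irrelevant predictor at the fitted true model is the sum of $n_2\Phi$ over the strata. Since $K\gg\sqrt n$, Chebyshev's inequality shows that $S/K$ converges in probability to a positive constant. As $\sigma^2\le1/4$, adding this predictor raises the log-likelihood by at least $\sup_\theta(\theta S-n\theta^2/8)=2S^2/n$, which is of order $d^2/n$. □

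**Remark 2** Consider the extended BIC, $a_n=\log n+2\gamma\log P_n$, with $P_n=\lfloor n^\theta\rfloor$ and $b/\log n\to\lambda\in[0,1]$. By Corollary 1 and Theorem 3(i), the critical value of $\gamma$ for overfitting, over designs satisfying (19), is
$$\gamma^*=1-\frac{1-\lambda}{2\theta}.$$
For $\lambda=0$ this is the threshold of [3], which thus needs no assumption on the irrelevant predictors. When nothing is known about $B$, the critical value is $\gamma^*=1$.
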